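\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Prox}{Prox}

\title{Optimal Query Complexity for Stochastic Composition Optimization\\ with a Given Nonsmooth Regularizer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Variance reduced methods for finite-sum composition problems use the regularizer only through its proximal map, and finite-sum lower bounds choose their own geometry and dimension. We ask for the query complexity when the regularizer and the dimension are fixed in advance. For smooth convex problems we determine it for every separable regularizer in every dimension, up to logarithmic factors and a factor of two in a gradient bound. We also determine it for several nonseparable regularizers. With $n$ components and smoothness $L$, the answer is $n$ times a width of the regularizer evaluated at smoothness $L/\sqrt n$. On an $\ell_1$ ball of radius $R$ this gives $n^{5/6}(LR^2/\eps)^{1/3}$. For the penalty $\|x\|_p^p$ with $1<p<2$, the optimal exponent of the condition number is $\frac{2(p-1)}{3p-2}$, which is below $\frac12$. The lower bound holds for every convex regularizer and all randomized algorithms, and its hard instances are quadratic. In particular, strongly convex quadratic problems in dimension $N$ need $\Omega(\min\{n^{3/4}\sqrt\kappa,\,nN\})$ queries whenever this exceeds a constant multiple of $n\log 2n$.
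\end{abstract}

\section{Introduction}
Risk-averse portfolio selection and policy evaluation lead to objectives in which one average is nested inside another \cite{wang,huo}. Their finite-sum form is
\begin{equation}\label{problem}
\min_{x\in\R^N} H(x)=\underbrace{\frac1{n_1}\sum_{i=1}^{n_1}F_i\Big(\frac1{n_2}\sum_{j=1}^{n_2}G_j(x)\Big)}_{f(x)}+h(x).
\end{equation}
The maps $G_j:\R^N\to\R^M$ and $F_i:\R^M\to\R$ are smooth, with averages $G$ and $F$. The regularizer $h$ is convex and known. We assume that $f$ is convex, but the components need not be. One query returns $G_j(x)$, $\nabla G_j(x)$ or $\nabla F_i(y)$. Throughout, $n=\max\{n_1,n_2\}$.

For strongly convex problems with condition number $\kappa$, Lian et al.\ \cite{lian} obtained $O((n+\kappa^3)\log\frac1\eps)$ queries when $h=0$. Huo, Gu, Liu and Huang \cite{huo} gave the same bound for nonsmooth $h$ with their method VRSC-PG. The factor $n+\kappa^3$ was later reduced to $n+\kappa^{2.5}$ \cite{xu}, and to $n+\sqrt n\,\kappa$ with recursive estimators \cite{civr}. Proximal point acceleration \cite{catalyst} turns the latter into $n+n^{3/4}\sqrt\kappa$, up to logarithms. This is also the known rate for ordinary sums of nonconvex functions \cite{garber,katyushax}.

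These bounds ignore the shape of $h$. Yet the experiments of \cite{huo} use one specific regularizer, $\lambda\|x\|_1$, and their portfolio problem is quadratic with dimension far below $n$. Existing finite-sum lower bounds do not cover such a setting. The $n^{3/4}\sqrt\kappa$ bound of \cite{zhougu} concerns linear-span methods, mean-square smoothness and dimension at least $n$. The randomized bounds of \cite{ws} for convex components, and of \cite{peng} for nonconvex and Polyak--{\L}ojasiewicz objectives, use nonquadratic functions in a dimension of their own choosing.

For a single function, geometry is known to matter. Uniformly convex regularizers are studied in \cite{dg,doikov}. Recent work gives faster rates over $\ell_p$ balls for Lipschitz objectives \cite{bullins,stable}, and the exponent $1/3$ for smooth objectives on the $\ell_1$ ball \cite{loginov}. Applied to (\ref{problem}), these methods pay for a full gradient at each step and gain nothing from variance reduction.

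\begin{table}[t]
\centering
\caption{Query complexity of (\ref{problem}), omitting logarithms and an additive $n$. The middle column is what the earlier methods cited above give. Each entry of the last column is both an upper and a lower bound. The last three rows assume large dimension. Section~\ref{sec:app} gives the exact conditions.}
\label{table}
\renewcommand{\arraystretch}{1.35}
\small
\begin{tabular}{c|c|c}
\hline
\textbf{Setting} & \textbf{Earlier upper bound} & \textbf{This paper (tight)}\\ \hline
Strongly convex, dimension $N$ & $\min\{n^{3/4}\kappa^{1/2},\,nN\}$ & $\min\{n^{3/4}\kappa^{1/2},\,nN\}$\\
$\ell_1$ ball of radius $R$ & $\min\{n^{3/4}(\frac{LR^2}{\eps})^{1/2},\,n(\frac{LR^2}{\eps})^{1/3}\}$ & $n^{5/6}(\frac{LR^2}{\eps})^{1/3}$\\
$\frac\lambda p\|x\|_p^p$, $1<p\le2$ & $n^{3/4}\kappa^{1/2}$ & $n^{1-\theta/2}\kappa^{\theta}$, \ $\theta=\frac{2(p-1)}{3p-2}$\\
$\lambda\|X\|_*$, $\|X\|_{\rm op}\le R$ & polynomial in $1/\eps$ or $N$ & $n^{3/4}(\frac{LR}{\lambda})^{1/2}+n(\frac B\lambda)^4$\\ \hline
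\end{tabular}
\end{table}

We attach two integers $d^-$ and $d^+$ to any regularizer. They are widths of its tilted sublevel sets, and they depend on $n$ and $L$ only through $L/\sqrt n$. We prove three results.
\begin{enumerate}
\item A variance reduced stochastic compositional cutting-plane method (VRSC-CP) solves (\ref{problem}) with $\tilde O(nd^+)$ queries (Theorem~\ref{thm:upper}).
\item Every randomized algorithm needs $\Omega(nd^-)$ queries, even when all components are quadratic (Theorem~\ref{thm:lower}).
\item The two widths agree up to a logarithm for every separable regularizer, and for every constraint set closed under shrinking coordinates (Theorem~\ref{thm:match}).
\end{enumerate}
Table~\ref{table} lists some consequences.

The lower bound is the main difficulty. A prescribed regularizer may leave only $d$ nearly flat directions, so $d$ full passes must be forced inside dimension $d$. This leaves no room for direct sums or for hiding a chain by a random rotation. For $n=1$, Braverman et al.\ \cite{braverman} met this requirement with Wishart matrices, using the fact that the unexplored part of such a matrix is again Wishart. That structure is lost for finite sums, where an algorithm can gather partial information in all directions. We replace it with an integration by parts and an entropy inequality (Lemma~\ref{lem:matrix}).

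\section{Preliminary}
This section fixes the complexity measure and the two widths. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\Ball$ for the unit ball and $H^*=\min H$. The Gaussian width of a set $S$ is $\omega(S)=\E\sup_{s\in S}\ip{\xi}{s}$ with $\xi\sim N(0,I)$. The letters $c,C$ denote positive absolute constants.

\subsection{Query Complexity}
An instance comes with a starting point $x^0$ and four constants: a smoothness constant $L$, a gradient bound $B$, a bound $\Delta$ on the initial gap, and a bound $D$ on the diameter of $\dom h$. They are defined by Assumptions \ref{as:convex}--\ref{as:bounded} in Section~\ref{sec:analysis}. We take $0<\eps\le\Delta$ and put
\[
\ell=L/\sqrt n,\qquad \mathcal L=\log\big(2nN(\Delta+LD^2)/\eps\big).
\]
Fix $h$, $n_1$, $n_2$ and the constants. Let $\mathcal Q$ be the least $T$ such that some randomized algorithm, on every instance, makes at most $T$ queries and returns $\hat x$ with $H(\hat x)-H^*\le\eps$ with probability at least $2/3$. Queries may be adaptive and made at any point. Other computation is free.

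\subsection{Widths of a Regularizer}
For $v\in\R^N$ and $\delta>0$ define
\[
h_v(x)=h(x)-\ip vx-\min_z\{h(z)-\ip vz\}\ge0,\qquad K(v,\delta)=\{x:h_v(x)\le\delta\}.
\]
If $h_v(x_v)=0$ and $\delta'\le\delta$, convexity gives
\begin{equation}\label{shrink}
x_v+\tfrac{\delta'}{\delta}\big(K(v,\delta)-x_v\big)\subseteq K(v,\delta').
\end{equation}
Call $(v,\delta)$ \emph{admissible} if $\|v\|\le B$ and $\eps\le\delta\le\Delta$. For an integer $d$ let $r=d\sqrt{\delta/\ell}$.
\begin{itemize}
\item $d^-(B)$ is the largest $d\ge0$ such that, for some admissible pair, the orthogonal projection of $K(v,\delta)$ onto some $d$-dimensional subspace contains a $d$-dimensional ball of radius $r$.
\item $d^+(B)$ is the least $d\ge1$ such that, for every admissible pair,
\begin{equation}\label{cover}
K(v,\delta)\subseteq E+S+r\Ball,\qquad \dim E\le d,\qquad\omega(S)\le r\sqrt d,
\end{equation}
for some affine subspace $E$ and compact convex set $S$.
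\end{itemize}
Both widths are at most $N$.

\section{Variance Reduced Stochastic Compositional Cutting Plane}
VRSC-CP has two layers. The inner layer, Algorithm~\ref{alg:prox}, approximates
\[
p(y)=\arg\min_x\Big\{H(x)+\frac\ell2\|x-y\|^2\Big\}\qquad\text{and}\qquad a(y)=\ell\,(y-p(y)).
\]
This subproblem has condition number $O(\sqrt n)$, so a few passes suffice. We use recursive estimators \cite{sarah,spider}, nested in the manner of \cite{civr,nested}:
\begin{align}
\widehat G_{t+1}&=\widehat G_t+\frac1b\sum_{j}\big(G_j(x_{t+1})-G_j(x_t)\big),\label{est1}\\
u_{t+1}&=u_t+\frac1b\sum_{(i,j)}\big(\nabla G_j(x_{t+1})^T\nabla F_i(\widehat G_{t+1})-\nabla G_j(x_t)^T\nabla F_i(\widehat G_t)\big).\label{est2}
\end{align}
Each sum has $b$ terms. All indices are fresh, uniform and independent.

\begin{algorithm}[h]
\caption{Approximate proximal point at $y$}\label{alg:prox}
\begin{algorithmic}[1]
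\State $\tilde x\gets x^0$; \ $b\gets\lceil12\sqrt n\rceil$; \ $\psi\gets h+\frac\ell2\|\cdot-y\|^2$;
\For{$J$ epochs}
\State $x_0\gets\tilde x$; \ $\widehat G_0\gets G(x_0)$; \ $u_0\gets\nabla f(x_0)$; \Comment{at most $3n$ queries}
\For{$t=0,\dots,b-1$}
\State $x_{t+1}\gets\Prox_{\psi/(3L)}(x_t-u_t/(3L))$; apply (\ref{est1}) and (\ref{est2}); \Comment{$6b$ queries}
\EndFor
\State $\tilde x\gets$ a uniformly random point of $x_0,\dots,x_{b-1}$;
\EndFor
\State $x\gets\Prox_{h/L}\big(\tilde x-(\nabla f(\tilde x)+\ell(\tilde x-y))/L\big)$;
\State \Return $x$, $\nabla f(x)$ and $a=\nabla f(x)-\nabla f(\tilde x)+L(\tilde x-x)+\ell(y-\tilde x)$.
\end{algorithmic}
\end{algorithm}

The outer layer, Algorithm~\ref{alg:main}, stores a bundle of points $x_k\in\dom h$ with their gradients. Define
\[
\Phi(z)=h(z)+\max_k\{\ip{\nabla f(x_k)}{z-x_k}-h(x_k)\},\qquad\Gamma=-\min_z\Phi(z).
\]
By the minimax theorem, there are convex weights $\alpha_k$ such that replacing the maximum by the $\alpha$-average leaves the minimum unchanged. These weights are an accuracy certificate in the sense of \cite{nor}. Put $v=-\sum_k\alpha_k\nabla f(x_k)$ and $\bar x=\sum_k\alpha_kx_k$. The averaged function equals $h_v(z)-\Gamma$. It is at most $\Phi(z)$, and by convexity it is at most $H(z)-H(\bar x)$. Hence
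\begin{equation}\label{cert}
h_v\le\Phi+\Gamma,\qquad H(\bar x)-H^*\le\Gamma.
\end{equation}

Each stage halves a bound $\delta$ on $\Gamma$. By (\ref{cert}), only points of $K(v,\delta)$ matter. We place a log-concave measure around this set and cut through its centroid $z$. The cut comes from a line search between $z$ and the current iterate. This keeps the cut normals short, which is the source of acceleration. The line search idea goes back to Nemirovski; see \cite{nggd}, and \cite{politician} for its use with centers. The measure is the one behind the Wills functional \cite{vitale,mourtada}.

\begin{algorithm}[h]
\caption{VRSC-CP}\label{alg:main}
\begin{algorithmic}[1]
\State $d\gets d^+(B)$; \ bundle $\gets\{x^0\}$; \ $\delta\gets\Delta+LD^2/2$;
\While{$\delta>\eps$}
\State Compute $v$ and $\bar x$ from the bundle; set $x_0\gets\bar x$ if $\delta\le\Delta$, and $x_0\gets x^0$ otherwise;
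\State $\delta'\gets\min\{\delta,\Delta\}$; \ $\sigma\gets\delta\sqrt{d/(\ell\delta')}$; \ $\Lambda\gets2(D+\sigma N)$; \ $m\gets\lceil3d(35+\log(\Lambda/\sigma))\rceil$;
\State Choose $E,S$ with $K(v,\delta)\subseteq E+S+\sigma\sqrt d\,\Ball$, $\dim E\le d$ and $\omega(S)\le\sigma d$;\label{line:cover}
\State Let $\pi$ have density proportional to $e^{-\dist(z,E+S)^2/(2\sigma^2)}$ on $x^0+\frac\Lambda2\Ball$;
\For{$t=1,\dots,m$}
\State $z_t\gets$ centroid of $\pi$ conditioned on $\{z:\ip{a_s}{z-z_s}\le0\text{ for }1\le s<t\}$;
\State Obtain $(x_t,a_t)$ from Lemma~\ref{lem:step} with $x=x_{t-1}$, $z=z_t$ and $\eta=\delta'/(4m)$;
\State Add $x_t$ to the bundle;
\EndFor
\State $\delta\gets\delta/2$;
\EndWhile
\State \Return $\bar x$ of the final bundle.
\end{algorithmic}
\end{algorithm}

\section{Convergence Analysis}\label{sec:analysis}
We bound the cost of VRSC-CP, prove a lower bound for all algorithms, and then compare the two. Proofs are in the appendix.

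\begin{assumption}[Convexity]\label{as:convex}
The function $h$ is proper, closed and convex, and $\dom h$ has diameter at most $D$. The function $f$ is convex on $\dom h$, and $H(x^0)-H^*\le\Delta$.
\end{assumption}
Our bounds depend on $D$ only through $\mathcal L$, so a very large box may be added to $h$.

\begin{assumption}[Lipschitz gradients]\label{as:smooth}
Each $\nabla F_i$ is $L_F$-Lipschitz with norm at most $B_F$. On $\dom h$, each $\nabla G_j$ is $L_G$-Lipschitz with norm at most $B_G$. Moreover $B_G^2L_F+B_FL_G\le L$. We use the convention $0\cdot\infty=0$, so $B_F$ may be infinite if $L_G=0$, and $B_G$ may be infinite if $L_F=0$.
\end{assumption}
These are the constants of \cite{huo}, with a convention that admits quadratic components. They make $\nabla f$ an $L$-Lipschitz map on $\dom h$.

\begin{assumption}[Bounded gradient]\label{as:bounded}
$\|\nabla f(x)\|\le B$ whenever $H(x)\le H^*+2\Delta$. The value $B=\infty$ is allowed.
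\end{assumption}
This always holds with $B=B_FB_G$.

\subsection{Upper Bound}
The first lemma shows that the inner layer converges linearly at $O(n)$ queries per epoch. The second describes the line search.

\begin{lemma}\label{lem:prox}
Algorithm~\ref{alg:prox} makes $O(n(J+1))$ queries. Its output satisfies $a\in\nabla f(x)+\partial h(x)$ and
\[
\E\big[\|x-p(y)\|^2+L^{-2}\|a-a(y)\|^2\big]\le180\cdot2^{-J}\big(\Delta/\ell+\|x^0-y\|^2/2\big).
\]
\end{lemma}

\begin{lemma}\label{lem:step}
Let $x\in\dom h$, and suppose that $\dom h\cup\{z\}$ has diameter at most $\Lambda$. Let $\zeta=\eta/(7\ell\Lambda^2)\in(0,1)$. Suppose that each call of Algorithm~\ref{alg:prox} approximates $p(y)$ within $\zeta\Lambda$ and $a(y)$ within $\zeta\ell\Lambda$. Then $\lceil\log_2(1/\zeta)\rceil+1$ calls at points of the segment $[x,z]$ produce $x'$ and $a\in\nabla f(x')+\partial h(x')$ with
\begin{equation}\label{step}
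\min\{\ip a{x-x'},\ip a{z-x'}\}\ge\|a\|^2/\ell-\eta.
\end{equation}
\end{lemma}

\begin{theorem}\label{thm:upper}
Under Assumptions \ref{as:convex}--\ref{as:bounded}, VRSC-CP with $J=\lceil C\mathcal L\rceil$ returns an $\eps$-solution with probability at least $2/3$. Consequently, for every $h$,
\[
\mathcal Q\le C\,n\,d^+(B)\,\mathcal L^4 .
\]
\end{theorem}

\subsection{Lower Bound}
The hard instances use the following random matrices. Let $X$ be a $(k+3)\times k$ standard Gaussian matrix. Independently, let $Z_1,\dots,Z_n$ be independent symmetric $k\times k$ matrices with density proportional to $\exp(-\frac k{4n}\|Z\|_F^2)$, and let $\bar Z$ be their mean. Put
\begin{equation}\label{ensemble}
A=X^TX/k,\qquad A_j=A+Z_j-\bar Z.
\end{equation}
The $A_j$ have norm of order $\sqrt n$, and their mean is exactly $A$. The norm of $A^{-1}$ is of order $k^2$. The next lemma says that finding a direction in which $A^{-1}$ is this large costs a constant fraction of reading every matrix.

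\begin{lemma}\label{lem:matrix}
Suppose that a randomized algorithm computes at most $T$ adaptively chosen products $A_jw$, where $T+n\le nk$, and outputs a unit vector $\hat w$. Then
\[
\E\,\hat w^TA^{-1}\hat w\le Ck^2\sqrt{\frac{T+n}{nk}}.
\]
\end{lemma}

\begin{theorem}\label{thm:lower}
Let $h$ be any regularizer as in Assumption~\ref{as:convex}. Suppose that $\eps\le c\Delta$, $\ell\Delta\le B^2$ and $d^-(B/2)\ge C\log(2n)$. Then
\[
\mathcal Q\ge c\,n\,d^-(B/2).
\]
This holds already for instances in which one level of the composition is the identity and all components at the other level are quadratic.
\end{theorem}

\subsection{Separable Regularizers}
Call a set \emph{solid about $x^\circ$} if it is closed under moving any coordinate $x_i$ toward $x^\circ_i$, up to and including $x_i^\circ$. Examples are boxes, the portfolio set $\{x\ge0:\sum_ix_i\le1\}$, and the ball of any norm that depends only on $|x_1|,\dots,|x_N|$.

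\begin{theorem}\label{thm:match}
Suppose that $h(x)=\sum_ih_i(x_i)$, or that $h$ is the indicator function of a solid convex set. Then $d^+(B)\le C(1+d^-(B))\log(2N)$. Hence, under the conditions of Theorem~\ref{thm:lower},
\[
c\,n\,d^-(B/2)\ \le\ \mathcal Q\ \le\ C\,n\,d^-(B)\,\mathcal L^5 .
\]
\end{theorem}

\begin{remark}
Take $B=\infty$, so that both sides involve the same width. Theorem~\ref{thm:match} then has two consequences for each such $h$, up to logarithms. First, the problem costs $n$ times as much as a problem with one component and smoothness $L/\sqrt n$. Second, quadratic sums are as hard as general convex compositions.
\end{remark}

\section{Applications}\label{sec:app}
We evaluate the widths for three families of regularizers. Assume $\eps\le c\Delta$ and $\ell\Delta\le B^2$. We write $\mathcal Q\approx nd$ to mean that $\mathcal Q\le Cn(1+d)\mathcal L^5$, and that $\mathcal Q\ge cnd$ whenever $d\ge C\log(2n)$.

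\subsection{Application to Sparse Regularization}
The first family contains the penalty used in \cite{huo}. If $f\ge0$ and $\lambda>0$, every minimizer has $\|x\|_1\le f(0)/\lambda$, so the constraint below can be added without changing the solution.

\begin{corollary}\label{cor:l1}
Let $h(x)=\lambda\|x\|_1+\frac\mu2\|x\|^2$ on $\{\|x\|_1\le R\}$, where $\lambda,\mu\ge0$. Then
\[
\mathcal Q\approx\min\Big\{nN,\ \ n^{3/4}\Big(\frac L\mu\Big)^{1/2},\ \ n^{5/6}\Big(\frac{LR^2}\eps\Big)^{1/3},\ \ \frac{nB^2}{\lambda^2}\Big\}.
\]
\end{corollary}

\begin{remark}\label{rem:mu}
The same bounds hold if the term $\frac\mu2\|x\|^2$ is dropped from $h$ and $f$ is $\mu$-strongly convex, as in \cite{huo}.
\end{remark}

\begin{corollary}\label{cor:bridge}
Let $1<p\le2$ and $q=p/(p-1)$. Let $h(x)=\frac\lambda p\|x\|_p^p$ on $\{\|x\|_\infty\le R\}$, where $R\ge(B/\lambda)^{q-1}+C\sqrt{N\eps/\ell}$. Put $\mu=\lambda(\lambda/B)^{q-2}$ and $\kappa=L/\mu$. Then, with constants depending on $p$,
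\[
\mathcal Q\approx\min\{nN,\ n^{1-\theta/2}\kappa^\theta\},\qquad\theta=\frac2{q+2}=\frac{2(p-1)}{3p-2}.
\]
\end{corollary}
Here $(p-1)\mu$ is the strong convexity of $h$ on the box $\|x\|_\infty\le(B/\lambda)^{q-1}$, which contains the solution. For $p=3/2$ the optimal exponent of $\kappa$ is $2/5$.

\subsection{Application to Low-Rank Regularization}
The nuclear norm is not separable, but the two widths still agree. The upper bound below is polylogarithmic in $1/\eps$ and in the matrix size, without strong convexity or any nondegeneracy condition.

\begin{corollary}\label{cor:nuc}
Identify $\R^N$ with square matrices under the Frobenius norm. Let $h(X)=\lambda\|X\|_*$ on $\{\|X\|_{\rm op}\le R\}$, and put $d=(B/\lambda)^4+\sqrt{\ell R/\lambda}$. Then $\mathcal Q\le Cn(1+d)\mathcal L^4$. If also $B\ge2\lambda$, $\sqrt N>d$ and $\eps\le\ell R^2/(4d^2)$, then
\[
\mathcal Q\approx n(B/\lambda)^4+n^{3/4}(LR/\lambda)^{1/2}.
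\]
\end{corollary}

\section{Conclusion}
For a given separable regularizer, the query complexity of convex finite-sum composition is governed by one width at smoothness $L/\sqrt n$. This width can be polynomially smaller than the usual accelerated bound suggests, and quadratic instances attain it. Our results count queries only. VRSC-CP computes centroids and solves auxiliary convex programs, and we make no claim about its running time. We have not matched the two bounds for all nonseparable regularizers, and we do not treat nonconvex $f$.

\appendix

\section{Upper Bound}

\begin{proof}[Proof of Lemma~\ref{lem:prox}]
An epoch costs at most $3n+6b^2=O(n)$ queries. Fix an epoch and write $p=p(y)$, $\Psi=f+\psi$, $\phi_t=\Psi(x_t)-\Psi(p)$, $s_t=x_{t+1}-x_t$ and $e_t=u_t-\nabla f(x_t)$.

Each summand in (\ref{est1}) has norm at most $B_G\|s_t\|$. Hence each summand in (\ref{est2}) has norm at most $(B_FL_G+B_G^2L_F)\|s_t\|\le L\|s_t\|$. Both $\widehat G_t-G(x_t)$ and $u_t-\nabla G(x_t)^T\nabla F(\widehat G_t)$ are martingales starting at zero. Therefore
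\begin{equation}\label{variance}
\E\|e_t\|^2\le2\E\|u_t-\nabla G(x_t)^T\nabla F(\widehat G_t)\|^2+2B_G^2L_F^2\,\E\|\widehat G_t-G(x_t)\|^2\le\frac{4L^2}b\sum_{i<t}\E\|s_i\|^2 .
\end{equation}

For $z\in\dom h$, optimality of the proximal step, followed by smoothness and convexity of $f$, gives
\begin{align*}
\psi(x_{t+1})+\ip{u_t}{x_{t+1}-z}&\le\psi(z)+\tfrac{3L}2\big(\|z-x_t\|^2-\|z-x_{t+1}\|^2-\|s_t\|^2\big),\\
f(x_{t+1})&\le f(z)+\ip{\nabla f(x_t)}{x_{t+1}-z}+\tfrac L2\|s_t\|^2 .
\end{align*}
Add these and apply Young's inequality to $\ip{e_t}{z-x_{t+1}}$:
\[
\Psi(x_{t+1})\le\Psi(z)+\tfrac{3L}2\|z-x_t\|^2-L\|s_t\|^2+\tfrac1{6L}\|e_t\|^2 .
\]
Take $z=x_t+\beta(p-x_t)$ with $\beta=1/(6\sqrt n)$. The function $\Psi$ is $\ell$-strongly convex and $3L\beta^2\le\ell\beta(1-\beta)$. So
\[
\phi_{t+1}\le(1-\beta)\phi_t-L\|s_t\|^2+\tfrac1{6L}\|e_t\|^2 .
\]
Summing over $t<b$ and using (\ref{variance}) gives $\beta\sum_{t<b}\E\phi_t\le\E\phi_0$. Since $\beta b\ge2$, each epoch halves the expected gap. The initial gap is at most $\Delta+\frac\ell2\|x^0-y\|^2$, and thus
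\[
\E\|\tilde x-p\|^2\le2\cdot2^{-J}\big(\Delta/\ell+\|x^0-y\|^2/2\big).
\]

The optimality condition of the last step says that $a-\nabla f(x)\in\partial h(x)$. The map $\tilde x\mapsto x$ is $3$-Lipschitz and fixes $p$. Hence $\|x-p\|\le3\|\tilde x-p\|$ and
\[
\|a-a(y)\|\le2L\|x-\tilde x\|+\ell\|\tilde x-p\|\le9L\|\tilde x-p\|.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
Put $y_s=x+s(z-x)$, $g(s)=\ip{a(y_s)}{z-x}$ and $\chi=\zeta\ell\Lambda^2$. The map $a(\cdot)$ is $\ell$-Lipschitz and $\|a(y_s)\|\le\ell\Lambda$. So $g$ is bounded by $\ell\Lambda^2$ and is $\ell\Lambda^2$-Lipschitz on $[0,1]$. One call estimates $g(s)$ within $\chi$.

Bisect $[0,1]$, moving the left end if the estimate is nonpositive and the right end otherwise. We reach an interval $[s,s']$ of length at most $\zeta$ with
\[
\big(s=0\ \text{ or }\ g(s)\le\chi\big)\qquad\text{and}\qquad\big(s'=1\ \text{ or }\ g(s')\ge-\chi\big).
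\]
In every case $sg(s)\le\chi$ and $(1-s)g(s)\ge-2\chi$. With $y=y_s$, this means that $\ip{a(y)}{u-y}\ge-2\chi$ for $u\in\{x,z\}$. Equivalently,
\[
\ip{a(y)}{u-p(y)}\ge\|a(y)\|^2/\ell-2\chi .
\]
Make a last call at $y$ and return its output $(x',a)$. Substituting it for $(p(y),a(y))$ changes the left side by at most $2\chi$ and the right side by at most $3\chi$. Since $7\chi=\eta$, (\ref{step}) follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
First suppose that all calls have the accuracy required by Lemma~\ref{lem:step}. We show by induction that whenever the loop condition is tested, $\Gamma\le\delta$ and every bundle point satisfies $H\le H^*+2\Delta$. This holds initially, because for $z\in\dom h$,
\[
\ip{\nabla f(x^0)}{x^0-z}+h(x^0)-h(z)\le H(x^0)-H(z)+LD^2/2 .
\]
Consider one stage. Assumption~\ref{as:bounded} gives $\|v\|\le B$, so $(v,\delta')$ is admissible. Dilating (\ref{cover}) about $x_v$ by $\delta/\delta'$ and using (\ref{shrink}) provides the sets in line~\ref{line:cover}.

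\emph{The normals are short.} By (\ref{cert}), $H(x_0)-H^*\le\delta'$. Since $a_t\in\partial H(x_t)$, inequality (\ref{step}) gives $H(x_{t-1})-H(x_t)\ge\|a_t\|^2/\ell-\eta$. As $m\eta=\delta'/4$, all new points satisfy $H\le H^*+2\Delta$, and
\begin{equation}\label{short}
\sum_{t=1}^m\|a_t\|^2\le2\ell\delta'.
\end{equation}

\emph{A large gap leaves a neighborhood uncut.} Suppose that $\Gamma>\delta/2$ at the end of the stage, and let $z^\circ$ minimize the final $\Phi$. Adding points only increases $\Phi$. So (\ref{cert}) at the start of the stage shows that $z^\circ\in K(v,\delta)$. For each $t$,
\[
\ip{a_t}{z^\circ-x_t}\le\ip{\nabla f(x_t)}{z^\circ-x_t}+h(z^\circ)-h(x_t)<-\delta/2 .
\]
Also $\ip{a_t}{z_t-x_t}\ge-\delta/4$ by (\ref{step}). Thus $\ip{a_t}{z^\circ-z_t}<-\delta/4$, and in particular $a_t\ne0$. Define
\[
\Sigma=\big\{\xi:\ |\ip{a_t}\xi|\le\delta/4\text{ for all }t,\quad|\xi_i|\le\sigma\sqrt N\text{ for all }i\big\}.
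\]
Then $z^\circ+\Sigma$ lies in $x^0+\frac\Lambda2\Ball$ and survives all $m$ cuts. By Lemma~\ref{lem:geometry}(a),
\begin{equation}\label{massup}
\pi(z^\circ+\Sigma)\le(1-1/e)^m<e^{-m/3}.
\end{equation}

\emph{That neighborhood has too much mass.} Let $\nu=N(0,\sigma^2I)$. Lemma~\ref{lem:geometry}(b) and (\ref{short}) give
\[
\nu(\Sigma)\ge\exp\Big(-1-\frac{16\sigma^2}{\delta^2}\sum_t\|a_t\|^2\Big)\ge e^{-1-32d}.
\]
Write the density of $\pi$ on its support as $W^{-1}(2\pi\sigma^2)^{-N/2}e^{-\dist(z,E+S)^2/(2\sigma^2)}$. To bound $W$, integrate separately along $E$ and orthogonally to $E$. Along $E$ the distance is constant, and the support projects into a cube of side $\Lambda$. In the orthogonal directions use Lemma~\ref{lem:geometry}(c), noting that projection does not increase Gaussian width. This gives $W\le(\Lambda/\sigma)^de^d$.

Choose $u$ with $z^\circ-u\in E+S$ and $\|u\|\le\sigma\sqrt d$. Then $\dist(z^\circ+\xi,E+S)\le\|\xi+u\|$. Since $\Sigma$ is symmetric,
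\[
\pi(z^\circ+\Sigma)\ge\frac{\nu(\Sigma+u)}W=\frac{e^{-\|u\|^2/(2\sigma^2)}}W\int_\Sigma\cosh\frac{\ip u\xi}{\sigma^2}\,d\nu(\xi)\ge(\Lambda/\sigma)^{-d}e^{-35d}.
\]
By the choice of $m$, this contradicts (\ref{massup}). The induction is complete, and (\ref{cert}) shows that the output is an $\eps$-solution.

\emph{Query count.} There are $O(\mathcal L)$ stages. In each of them $d\le N$ and $\eps\le\ell\sigma^2\le N\delta^2/\eps$. Hence $m=O(d\mathcal L)$ and $\log(1/\zeta)=O(\mathcal L)$, so there are $O(d\mathcal L^3)$ calls in total. By Lemma~\ref{lem:prox} and Markov's inequality, $J=\lceil C\mathcal L\rceil$ makes the conditional failure probabilities of these calls sum to at most $1/3$. If an inaccurate call makes a later instruction undefined, the algorithm stops. Each call costs $O(n\mathcal L)$ queries.
\end{proof}

\section{Lower Bound}

\begin{proof}[Proof of Lemma~\ref{lem:matrix}]
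Fix the random seed of the algorithm. Append the $n$ queries $A_1\hat w,\dots,A_n\hat w$. Apply Gram--Schmidt separately for each component, discard redundant queries, and pad with further queries. We may then assume that there are exactly $T'=T+n$ queries $(j_t,w_t)$. The vectors sent to each component are orthonormal, and their span contains $\hat w$. Since $A^{-1}\succ0$,
\begin{equation}\label{span}
n\,\hat w^TA^{-1}\hat w\le\sum_{t=1}^{T'}w_t^TA^{-1}w_t .
\end{equation}

\emph{A Gaussian reference law.} Let $\mathbb P$ be the law of $(A_1,\dots,A_n)$ in (\ref{ensemble}). Let $\mathbb P_0$ be the law under which $A_j=Z_j$. Under either law, write $A$ for the mean of the $A_j$. Under $\mathbb P_0$ this mean has density proportional to $e^{-k\|A\|_F^2/4}$ and is independent of $(A_j-A)_j$. So the two laws differ only in the marginal of $A$. By Lemma~\ref{lem:wishart}(a),
\[
\frac{d\mathbb P}{d\mathbb P_0}=\varphi(A)=C_k\det(A)\exp\Big(-\frac k2\tr A+\frac k4\|A\|_F^2\Big)\mathbf 1\{A\succ0\}.
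\]
The function $\varphi$ vanishes on the boundary of the positive definite cone and is locally Lipschitz. Below, $\E$ refers to $\mathbb P$ and $\E_0$ to $\mathbb P_0$.

Under $\mathbb P_0$ the tuple is an isotropic Gaussian for the Frobenius inner product, with variance $2n/k$ in each unit direction. The answers are linear functionals of the tuple. By induction on $t$, given the first $t-1$ answers, the part of the tuple orthogonal to the observed functionals is still centered, Gaussian and isotropic.

The direction $w_tw_t^T$ in component $j_t$ has unit norm. It is orthogonal to all observed functionals, because $w_t$ is orthogonal to the earlier queries of that component. Therefore, under $\mathbb P_0$,
\[
\xi_t=w_t^TA_{j_t}w_t
\]
is $N(0,2n/k)$ given the earlier answers and all the other unobserved coordinates. Since $\xi_t$ is determined by the first $t$ answers, $\xi_1,\dots,\xi_{T'}$ are independent under $\mathbb P_0$.

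\emph{Integration by parts.} Increasing $\xi_t$ by $s$ adds $(s/n)w_tw_t^T$ to $A$. It leaves the earlier answers unchanged, and hence also $(j_t,w_t)$. Gaussian integration by parts in $\xi_t$ gives
\[
\E\xi_t=\E_0[\xi_t\varphi(A)]=\frac{2n}k\cdot\frac1n\,\E_0\big[w_t^T\nabla\varphi(A)w_t\big]=\frac2k\,\E\,w_t^T\Big(A^{-1}-\frac k2I+\frac k2A\Big)w_t .
\]
All terms are integrable by Lemma~\ref{lem:wishart}(a). Since $A\succ0$ under $\mathbb P$,
\begin{equation}\label{score}
\E\,w_t^TA^{-1}w_t\le\frac k2\,(1+\E\xi_t).
\end{equation}

\emph{The entropy bound.} Under $\mathbb P_0$, the sum $\sum_t\xi_t$ is $N(0,2nT'/k)$. By Lemma~\ref{lem:wishart}(b), $\mathrm{KL}(\mathbb P\|\mathbb P_0)\le C_0k^2$. For every $s>0$, the Donsker--Varadhan inequality gives
\[
s\,\E\sum_t\xi_t\le\mathrm{KL}(\mathbb P\|\mathbb P_0)+\log\E_0e^{s\sum_t\xi_t}\le C_0k^2+s^2nT'/k .
\]
Optimizing over $s$ yields $\E\sum_t\xi_t\le2\sqrt{C_0nT'k}$. Together with (\ref{span}) and (\ref{score}),
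\[
\E\,\hat w^TA^{-1}\hat w\le k^2\Big(\frac{T'}{2nk}+\sqrt{\frac{C_0T'}{nk}}\Big).
\]
The claim follows because $T'\le nk$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $d=d^-(B/2)$, with witness $(v,\delta)$, and put $\tau=1/29600$. Replace $\delta$ by $\min\{\delta,\tau^2\Delta/16\}$. This is still at least $\eps$ if $c\le\tau^2/16$. By (\ref{shrink}), the projection of $K(v,\delta)$ now contains a ball of radius $\rho=\frac\tau4d\sqrt{\delta/\ell}$.

Let $k=\lfloor c_1d\rfloor$, where $c_1$ is a small constant fixed below. Taking the constant $C$ of the theorem large makes $k$ larger than any prescribed multiple of $\log(2n)$. Choose $x^0\in K(v,\delta)$ and $U\in\R^{k\times N}$ with orthonormal rows such that the image of $K(v,\delta)$ under
\[
t(x)=U(x-x^0)/\rho
\]
contains the unit ball of $\R^k$.

\emph{The instance.} Draw the matrices (\ref{ensemble}) and an independent $g\sim N(0,I_k)$. With $\gamma=16\delta/\tau^2\le\Delta$, set
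\[
f_j(x)=-\ip vx+\gamma\Big(\tfrac12\,t(x)^T(k^2A_j+I)\,t(x)-\tfrac18\ip g{t(x)}\Big).
\]
If $n=n_1$, let $G_j(x)=x$ and $F_i=f_i$. Otherwise let $M=1$, $G_j=f_j$ and $F_i(y)=y$. In both cases $f$ is the mean of the $f_j$ and is convex. Given $g$, any query can be answered from at most one product $A_jt$.

Write $Q=k^2A+I$, $\|t\|_Q^2=t^TQt$ and $t^*=Q^{-1}g/8$. By Lemma~\ref{lem:wishart}(a), $\E\,g^TQ^{-1}g\le1/2$. So $\|t^*\|_Q\le1$ except with probability $1/128$. By Lemma~\ref{lem:wishart}(c), the least eigenvalue of $Q$ is at most $37$ except with probability $e^{-6}$. The component of $g$ along its eigenvector has magnitude at least $0.01$ except with probability $0.01$. Adding Lemma~\ref{lem:wishart}(d), with probability at least $0.9$ we have
\begin{equation}\label{good}
\tau\le\|t^*\|\le\|t^*\|_Q\le1,\qquad\|A\|\le C_1,\qquad\max_j\|A_j\|\le C_1\sqrt n .
\end{equation}

\emph{The assumptions hold on this event.} We have $\gamma/\rho^2=256\,\ell/(\tau^4d^2)$. For small $c_1$, this gives $\|\nabla^2f_j\|\le L$ for all $j$ and $\|\nabla^2f\|\le\ell/24$. So Assumption~\ref{as:smooth} holds. Up to an additive constant,
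\[
H(x)=h_v(x)+\tfrac\gamma2\|t(x)-t^*\|_Q^2 .
\]
Some point of $K(v,\delta)$ is mapped to $t^*$, so the minimum of the right side lies in $[0,\delta]$. Hence $H(x^0)-H^*\le\delta+\gamma/2\le\Delta$. Moreover, for all $x$,
\begin{equation}\label{growth}
h_v(x)+\tfrac\gamma2\|t(x)-t^*\|_Q^2\le H(x)-H^*+\delta .
\end{equation}
If $H(x)\le H^*+2\Delta$, the quadratic term in (\ref{growth}) is at most $3\Delta$. That term is nonnegative and $(\ell/24)$-smooth, and its gradient is $\nabla f(x)+v$. So $\|\nabla f(x)+v\|^2\le\ell\Delta/4\le B^2/4$. As $\|v\|\le B/2$, Assumption~\ref{as:bounded} holds.

\emph{A solution reveals a flat direction.} Suppose that (\ref{good}) holds and that $\hat x$ is an $\eps$-solution. Let $\hat t=t(\hat x)$. By (\ref{growth}), $\|\hat t-t^*\|_Q\le\tau/2$. Thus $\|\hat t\|\ge\tau/2$ and $k^2\hat t^TA\hat t\le4$. For $\hat w=\hat t/\|\hat t\|$, the Cauchy--Schwarz inequality gives
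\[
\hat w^TA^{-1}\hat w\ge\frac1{\hat w^TA\hat w}\ge\frac{\tau^2k^2}{16}.
\]

Now run an algorithm attaining $\mathcal Q$ on the random instance, and stop it after $\mathcal Q$ queries. Return $\hat w$ if it is defined and any unit vector otherwise. Treating $g$ as internal randomness, this is an algorithm as in Lemma~\ref{lem:matrix}, and
\[
\E\,\hat w^TA^{-1}\hat w\ge0.9\cdot\tfrac23\cdot\tfrac{\tau^2}{16}\,k^2 .
\]
Either $\mathcal Q+n>nk$, or Lemma~\ref{lem:matrix} applies. In both cases $\mathcal Q+n\ge c_2nk$ for an absolute $c_2>0$. Since we may assume $k\ge2/c_2$, we get $\mathcal Q\ge c_2nk/2\ge cnd$.
\end{proof}

\section{Separable Regularizers and Applications}
A \emph{$k$-cube of side $a$} is an isometric copy of $[0,a]^k$. By Lemma~\ref{lem:geometry}(d), for admissible $(v,\delta)$,
\begin{equation}\label{cube}
K(v,\delta)\text{ contains a }2k\text{-cube of side }c_0^{-1}\sqrt{k\delta/\ell}\quad\Longrightarrow\quad d^-(B)\ge k .
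\end{equation}
The next proof is in the spirit of the hardest-hyperrectangle method of \cite{dlm}.

\begin{proof}[Proof of Theorem~\ref{thm:match}]
If $h$ is separable, each $K(v,\delta)$ is solid about $x_v$. If $h$ is the indicator of a solid set, that set equals $K(0,\delta)$ and contains every $K(v,\delta)$. So it suffices to cover $K=K(v,\delta)$ when it is solid. Translate so that $K$ is solid about $0$.

Let $d=d^-(B)+1$, $k=2d$ and $a=c_0^{-1}\sqrt{d\delta/\ell}$. By (\ref{cube}), $K$ contains no $k$-cube of side $a$.

For $s\in\{0,\pm1\}^N$ let $|s|$ be the size of its support. Call $s$ \emph{cheap} if $2as\in\frac{|s|}kK$. The zero vector is cheap. By convexity, a sum of cheap vectors with disjoint supports is cheap. No cheap vector has $k\le|s|\le2k$, since then $as\in K$ and solidity gives a forbidden cube. Choose a cheap $s$ with $|s|<k$ as large as possible, and let $I$ be its support.

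Take $y\in K$, and let $y_{(1)}\ge y_{(2)}\ge\cdots$ be the magnitudes of its entries outside $I$, padded with zeros. Suppose that $y_{(j)}\ge2ak/j$ for some $1\le j\le k$. By solidity, the sign vector $s'$ of the $j$ largest of these entries is cheap. Then $s+s'$ is cheap and $|s|<|s+s'|<2k$, which is impossible.

Hence $y_{(j)}<2ak/j$ for all $j\le k$. The $k$ largest entries therefore have $\ell_1$ norm at most $2ak(1+\log k)$, and the remaining entries are smaller than $2a$.

The remaining entries have squared norm less than $5a^2k$. Otherwise we could greedily form $k$ disjoint blocks of them, each with squared norm in $[a^2,5a^2)$. Scaling these blocks independently would give a $k$-cube of side $a$ in $K$. We conclude that
\[
K\subseteq\R^I+S+a\sqrt{5k}\,\Ball,\qquad S=\{x:\|x\|_1\le2ak(1+\log k)\}.
\]
The unit $\ell_1$ ball has Gaussian width at most $\sqrt{2\log2N}$, and $k\le2N+2$. So $\omega(S)\le C(d\log2N)^{3/2}\sqrt{\delta/\ell}$. Thus (\ref{cover}) holds with $\lceil Cd\log2N\rceil$ in place of $d$. Theorems~\ref{thm:upper} and~\ref{thm:lower} give the last assertion.
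\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:l1} and Remark~\ref{rem:mu}]
The claimed complexity is $nd$ with
\[
d=\min\{N,\ (\ell/\mu)^{1/2},\ (\ell R^2/\eps)^{1/3},\ B^2/\lambda^2\}.
\]
Besides $d^+\le N$, we have three covers.
\begin{itemize}
\item Strong convexity gives $K(v,\delta)\subseteq x_v+\sqrt{2\delta/\mu}\,\Ball$. So $d^+\le\lceil\sqrt{2\ell/\mu}\,\rceil$.
\item Taking $S=\dom h$ gives $d^+\le\lceil(2\ell R^2\log(2N)/\eps)^{1/3}\rceil$.
\item As in screening rules \cite{screening}, let $I=\{i:|v_i|>\lambda/2\}$, so that $|I|\le4B^2/\lambda^2$. Zeroing the other coordinates of $x$ lowers $h_v$ by at least $\frac\lambda2\|x_{I^c}\|_1$. So $K(v,\delta)$ is within $2\delta/\lambda\le(2B/\lambda)\sqrt{\delta/\ell}$ of $\R^I$, and $d^+\le\lceil4B^2/\lambda^2\rceil$.
\end{itemize}

For the lower bound let $k=\lfloor cd\rfloor$ and $a=c_0^{-1}\sqrt{k\eps/\ell}$. Let $v$ equal $\lambda$ on the first $2k$ coordinates and zero elsewhere. For small $c$ we have $2k\le N$, $\|v\|\le B/2$ and $2ka\le R$. On $[0,a]^{2k}\times\{0\}$ we have $h_v=\frac\mu2\|x\|^2\le\mu ka^2\le\eps$. So $d^-(B/2)\ge k$ by (\ref{cube}).

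Now suppose that the strong convexity belongs to $f$. Three of the upper bounds do not involve $\mu$. For the remaining one, run the outer layer with the splitting $(f-\frac\mu2\|\cdot\|^2)+(h+\frac\mu2\|\cdot\|^2)$ and $B=\infty$. The inner layer is unchanged, since $H$ is unchanged.

For the lower bound, move $\frac\mu2\|x\|^2$ into every $f_j$. This at most doubles $L$. By (\ref{growth}), $\frac\mu2\|x\|^2\le h_v(x)\le3\Delta$ on the sublevel set of Assumption~\ref{as:bounded}. So the gradient bound grows by at most $\sqrt{6\mu\Delta}\le\sqrt6B/d\le B$. Starting from $L/2$, $B/2$ and $\Delta/4$ absorbs these changes.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:bridge}]
Let $\psi(s)=\frac\lambda p|s|^p$. For an integer $d\ge4$ put $\beta=B/\sqrt d$ and $s_d=(2\beta/\lambda)^{q-1}$, so that $\psi'(s_d)=2\beta$. On $[-s_d,s_d]$ the function $\psi$ is strongly convex with constant
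\[
\mu_d=\psi''(s_d)=(p-1)2^{2-q}\mu\,d^{(q-2)/2}.
\]
At most $d$ coordinates have $|v_i|>\beta$. For any other coordinate, let $x_i'$ be $x_i$ clipped to $[-s_d,s_d]$. That coordinate contributes at least $\beta|x_i-x_i'|+\frac{\mu_d}2(x_i'-x_{v,i})^2$ to $h_v(x)$. Hence $K(v,\delta)$ lies within
\[
\delta/\beta+\sqrt{2\delta/\mu_d}\le\big(\sqrt d+\sqrt{2\ell/\mu_d}\big)\sqrt{\delta/\ell}
\]
of an affine subspace of dimension at most $d$. This distance is at most $d\sqrt{\delta/\ell}$ once $d^2\mu_d\ge8\ell$. So $d^+\le C_p(1+(\ell/\mu)^\theta)$.

For the lower bound let $k=\lfloor c_p\min\{N,(\ell/\mu)^\theta\}\rfloor$ and $a=c_0^{-1}\sqrt{k\eps/\ell}$. Let $v$ equal $B/\sqrt{8k}$ on the first $2k$ coordinates and zero elsewhere. The cube $x_v+[0,a]^{2k}\times\{0\}$ lies in $\dom h$ by the condition on $R$. Since $\psi''$ is nonincreasing on $(0,\infty)$, on this cube
\[
h_v\le C_p\,\mu\,k^{(q-2)/2}\cdot ka^2\le\eps .
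\]
So $d^-(B/2)\ge k$. Finally, $n(\ell/\mu)^\theta=n^{1-\theta/2}\kappa^\theta$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:nuc}]
Let $\|V\|_F\le B$. Let $P$ and $P'$ project onto the left and right singular spaces of $V$ for singular values above $\lambda/2$. Their rank is at most $4B^2/\lambda^2$. For $X\in K(V,\delta)$ put $Y=PXP'$, which lies in $\dom h$. The pinching inequality $\|X\|_*\ge\|Y\|_*+\|(I-P)X(I-P')\|_*$ gives
\[
\delta\ge h_V(X)-h_V(Y)\ge\tfrac\lambda2\big(\|X\|_*-\|Y\|_*\big).
\]
The ordered singular values satisfy $s_i(Y)\le s_i(X)\le R$. Therefore
\[
\|X-Y\|_F^2=\sum_i\big(s_i(X)^2-s_i(Y)^2\big)\le2R\big(\|X\|_*-\|Y\|_*\big)\le4R\delta/\lambda .
\]
The matrices $Y$ lie in a subspace of dimension at most $16(B/\lambda)^4$. Hence $d^+\le\lceil16d\rceil$.

For the lower bound we exhibit two balls. First let $k=\lfloor B^2/(4\lambda^2)\rfloor$, and let $V=\lambda I_k$ padded with zeros. Then $h_V$ vanishes on the symmetric $k\times k$ blocks with $0\preceq X\preceq RI_k$. These contain a ball of dimension $k(k+1)/2\le d$ and radius $R/2\ge d\sqrt{\eps/\ell}$. So $d^-(B/2)\ge k(k+1)/2$.

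Next let $k'=\lfloor\sqrt{\ell R/\lambda}\rfloor$ and $V=\lambda e_1e_1^T$. Consider $X=e_1(\frac R2e_1+y)^T$ with $y\perp e_1$ and $\|y\|\le k'\sqrt{\eps/\ell}\le R/2$. Then $X\in\dom h$ and $h_V(X)\le\lambda\|y\|^2/R\le\eps$. So $d^-(B/2)\ge k'$. Together, the two bounds give $d^-(B/2)\ge cd$.
\end{proof}

\section{Other Lemmas}

\begin{lemma}\label{lem:geometry}
\begin{enumerate}
\item[(a)] \textup{(Gr\"unbaum's inequality; see \cite{lv}.)} Under a log-concave probability density, every halfspace containing the centroid has probability at least $1/e$.
\item[(b)] For any centered Gaussian vector $(Y_i)$, $\Pr(|Y_i|\le1\text{ for all }i)\ge\exp(-\sum_i\E Y_i^2)$.
\item[(c)] \textup{(\cite{vitale}.)} For compact convex $S\subseteq\R^m$ and $\sigma>0$,
\[
(2\pi\sigma^2)^{-m/2}\int e^{-\dist(z,S)^2/(2\sigma^2)}dz\le e^{\omega(S)/\sigma}.
\]
\item[(d)] \textup{(Dual form of Kashin's theorem \cite{kashin}.)} There is an absolute $c_0>0$ such that, for every $k\ge1$, some orthogonal projection of $[0,1]^{2k}$ of rank $k$ contains a $k$-dimensional ball of radius $c_0\sqrt k$.
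\end{enumerate}
\end{lemma}
\begin{proof}[Proof of (b)]
By \v{S}id\'ak's inequality \cite{sidak}, the probability is at least $\prod_i\Pr(|Y_i|\le1)$. Let $Y\sim N(0,s^2)$. For $s\le1$, the Gaussian tail bound gives $\Pr(|Y|\le1)\ge1-s^2/2\ge e^{-s^2}$. For $s\ge1$, we have $\Pr(|Y|\le1)\ge0.68/s\ge e^{-s^2}$.
\end{proof}

\begin{lemma}\label{lem:wishart}
The matrices (\ref{ensemble}) have the following properties.
\begin{enumerate}
\item[(a)] The density of $A$ is proportional to $\det(A)e^{-k\tr A/2}$ on $\{A\succ0\}$, and $\E A^{-1}=\frac k2I$.
\item[(b)] The Kullback--Leibler divergence of the law of $A$ from that of $\bar Z$ is at most $C_0k^2$.
\item[(c)] $\Pr(k^2\lambda_{\min}(A)>y)\le e^{-y/2+2\sqrt y}$ for $y>0$.
\item[(d)] If $k\ge\log(2n)$, then $\|A\|\le C_1$ and $\max_j\|A_j\|\le C_1\sqrt n$ with probability at least $0.99$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) These are the standard formulas for a Wishart matrix with $k+3$ degrees of freedom \cite{muirhead}.

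(b) With respect to $\prod_{i\le j}dA_{ij}$, the densities of $A$ and $\bar Z$ have normalizing factors
\[
\frac{(k/2)^{k(k+3)/2}}{\pi^{k(k-1)/4}\prod_{i=1}^k\Gamma(\frac{i+3}2)}\qquad\text{and}\qquad2^{-k/2}\Big(\frac k{2\pi}\Big)^{k(k+1)/4},
\]
where $\Gamma(\cdot)$ is the gamma function. By Stirling's formula, the logarithm of each is $\frac{k^2}4\log k+O(k^2)$. The rest of the divergence is
\[
\E\big[\log\det A-\tfrac k2\tr A+\tfrac k4\|A\|_F^2\big]\le\E\tr A+\tfrac k4\,\E\|A\|_F^2=O(k^2).
\]

(c) Let $A'$ have density proportional to $e^{-k\tr A'/2}$ on the cone. This is the Wishart law with $k+1$ degrees of freedom. A principal minor of $A'$ of order $k-i$ has mean $k^{i-k}(k+1)!/(i+1)!$ \cite{muirhead}. Substituting $A=A'+sI$ with $s=y/k^2$ and expanding the determinant gives
\[
\Pr(A\succ sI)=e^{-y/2}\,\frac{\E\det(A'+sI)}{\E\det A'}=e^{-y/2}\sum_{i=0}^k\binom ki\frac{(ks)^i}{(i+1)!}\le e^{-y/2}\sum_{i\ge0}\frac{y^i}{(i!)^2}\le e^{-y/2+2\sqrt y}.
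\]

(d) For $s>0$, the standard Gaussian bounds \cite{ds} are
\[
\Pr\big(\|X\|>\sqrt{k+3}+\sqrt k+s\big)\le e^{-s^2/2},\qquad\Pr\big(\|Z_j\|>(2+s)\sqrt n\big)\le2e^{-ks^2/4}.
\]
Take $s$ to be a large constant, apply a union bound over $j$, and use $\|A_j\|\le\|A\|+2\max_i\|Z_i\|$.
\end{proof}

\end{document}
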